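# About exceptional gains in Gaussian schemes of stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional linear stochastic approximation schemes with gain $a/V_t$ are run for all $a$ on the same Gaussian martingale of errors, from a common point other than the root. The variance function $V$ is unbounded and has square summable relative jumps. A fixed $a<\frac12$ is known to give a polynomial cost. It is shown that, almost surely, an infinite sequence of such gains nevertheless gives a logarithmic cost. For continuous $V$ and a least squares start, these gains are a Möbius image of the positive zeros of the Gaussian power series. Minimizing the cost or the prediction error over a bounded interval of gains selects, with positive probability, a gain whose limit is below $\frac12$. The limiting law of the estimate tuned by prediction error is obtained. On a regular grid of mesh $V_t^{-\gamma}$, $\gamma>0$, tuning by prediction error is consistent for the efficient gain if and only if $\gamma\le\frac16$.

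*exceptional gain \* Gaussian martingale \* Gaussian power series \* prediction error \* rate of convergence \* stochastic approximation*

## 1. Introduction

The behaviour of the Robbins and Monro (1951) procedure with gain $a/n$ depends on the position of $a$ with respect to $\frac12$. Lai and Robbins (1979) described the three regimes, for the estimate and for the cost of the observations. Le Breton (1994) did so for linear models in continuous time with Gaussian martingale errors, and Zhang (2016) gave multidimensional limit theorems. In these results the gain is fixed before the errors are drawn, and the null set depends on it. In practice a gain is often chosen afterwards, by comparing schemes on one sample path. We therefore ask what holds for all gains at once, and which gain is the best in hindsight.

We use the model of Le Breton (1994). The response to a design $X$ is
$$dY_t=\beta(\theta-X_t)\,dV_t+dm_t,\qquad \beta\ne0 .$$
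Here $V$ is deterministic, càdlàg and nondecreasing, with $V_0=0$. The process $m$ is a càdlàg Gaussian $(\mathscr F_t)$-martingale: $m_0=0$, and $m_t-m_s$ is independent of $\mathscr F_s$ with law $\mathrm N(0,\sigma^2(V_t-V_s))$, $\sigma>0$. The scheme with gain $a$ starts from $\theta_0$ at time $t_0$, uses $X=\theta^a_-$ and sets $d\theta^a_t=a(\beta V_t)^{-1}dY_t$.

Throughout the paper we assume that $\theta_0$ is $\mathscr F_{t_0}$-measurable, $P(\theta_0=\theta)=0$, $V_{t_0}>0$, $V_\infty=+\infty$ and
$$(\mathrm C_V)\qquad \sum_{s>t_0}h_s^2<+\infty,\quad\text{where } h_s=\Delta V_s/V_s .$$
Rescaling $V$, $m$ and $\theta^a-\theta$, we take $\sigma=\beta=V_{t_0}=1$. Then $Z^a=\theta^a-\theta$ solves
$$dZ^a_t=aV_t^{-1}(dm_t-Z^a_{t-}\,dV_t),\qquad Z^a_{t_0}=z=\theta_0-\theta .\tag{1}$$
All these equations are driven by the same $m$. We compare gains through the cost $C_t$ and the prediction criterion $Q_t$:
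$$C_t(a)=\int_{t_0}^t(Z^a_{s-})^2dV_s,\qquad M_t(a)=\int_{t_0}^tZ^a_{s-}dm_s,\qquad Q_t(a)=C_t(a)-2M_t(a).\tag{2}$$

The cost can be computed in a simulation. The criterion $Q_t$ can be minimized from data when $\beta$ is known. Indeed $\bar Y=\int X\,dV+Y=\theta V+m$ is then observed whatever the design, and every scheme can be replayed from it. Moreover $Q_t(a)$ differs from $\int(\theta^a_-)^2dV-2\int\theta^a_-d\bar Y$ by a term free of $a$.

The case $V_t=[t]$, $t_0=1$ includes the recursive estimation of a mean from i.i.d. $\mathrm N(\theta,1)$ variables $u_n$:
$$\theta^a_1=u_1,\qquad \theta^a_n=\theta^a_{n-1}+(a/n)(u_n-\theta^a_{n-1}).$$
Minimizing $Q_n$ then means minimizing $\sum_{k=2}^n(u_k-\theta^a_{k-1})^2$, and $a=1$ gives the sample mean.

Put $g(a)=a^2/|2a-1|$. For each fixed $a>\frac12$, Le Breton (1994, Theorems 1 and 2) proved that $V_t^{1/2}Z^a_t$ tends in law to $\mathrm N(0,g(a))$ and that, almost surely (a.s.),
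$$\limsup_{t\to+\infty}\Big[\frac{V_t}{2\log\log V_t}\Big]^{1/2}|Z^a_t|=g(a)^{1/2},\qquad \lim_{t\to+\infty}\frac{C_t(a)}{\log V_t}=g(a).\tag{3}$$
For each fixed $a<\frac12$ the cost is of order $V_t^{1-2a}$. So the best fixed gain is $a=1$, with constant $g(1)=1$.

We shall see that (3) also holds at infinitely many random gains below $\frac12$, and that $g$ may be less than one there. These gains determine the limit of the minimizers of $C_t$ and $Q_t$ over an interval $[0,\bar a]$, $\bar a>1$. For continuous $V$ and a least squares start, the cost minimizer has a limit below $\frac12$ with probability between $\frac14$ and $0.266$. For the prediction criterion this probability is between $\frac16$ and $0.171$.

As far as we know these questions have not been studied, but several ingredients are known. The real zeros of the Gaussian power series form a Pfaffian process (Forrester, 2010; Matsumoto and Shirai, 2013). Buraczewski et al. (2023) met that series as the limit of random Dirichlet series at the abscissa $\frac12$, and used its Möbius relation with the Laplace transform of white noise. Solving an unstable recursion forwards and reflecting a root are classical devices for time series (Brockwell and Davis, 1991). They suggest the process $R^a$ and the symmetry $a\leftrightarrow1-a$ used below. The consistency theory of prediction error methods assumes uniformly stable predictors (Ljung, 1978), and our results describe what happens in this model when unstable ones are admitted. A different failure of learning rate selection, in finite samples, is given by Lawrence et al. (2025).

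Section 2 describes $Z^a$, $C_t(a)$ and $Q_t(a)$ uniformly in $a$. The four theorems are stated and proved in Section 3.

## 2. Preliminaries and auxiliary results

We write $\ell_t=\log V_t$ and $\bar m=m/V$. Integrals and sums without limits are over $]t_0,t]$. The constants $K,c>0$ may depend on $\omega$ and on a compact set of gains, but not on time.

By $(\mathrm C_V)$, the ratio $V_s/V_{s-}$ is bounded on $]t_0,+\infty[$ and tends to one. Comparison with Lebesgue integrals gives, for $p>0$,
$$\int V_s^{p-1}dV_s\le KV_t^p,\qquad \int_t^{\infty}V_s^{-p-1}dV_s\sim V_t^{-p}/p,\qquad \int V_s^{-1}dV_s\sim\ell_t .\tag{4}$$

Besides (3) and the accompanying limit law, we use Lemma 1 of Le Breton (1994). It says that a Gaussian martingale $N$ with $\langle N\rangle_\infty=+\infty$ and $\Delta\langle N\rangle_t/\langle N\rangle_t\to0$ satisfies

(LIL) $\quad\limsup_{t\to+\infty}[2\langle N\rangle_t\log\log\langle N\rangle_t]^{-1/2}|N_t|=1$ a.s.

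In that paper the results for $a>\frac12$ are stated for a deterministic start, at a time after which $ah_s<1$. Restarting (1) from zero at such a time changes $Z^a_t$ by $O(V_t^{-a})$, by (5) below. They therefore hold under our assumptions.

The following envelope will give almost sure and distributional estimates together:
$$\rho_t=1+\sup_{s\ge t_0}\frac{|m_s|}{V_s^{1/2}\,(1+|\log(V_s/V_t)|)} .$$

**Lemma 1.** *The family $(\rho_t)$ is tight. Almost surely, $\rho_t^2\le K\log(2+\ell_t)$ and $\rho_s\le\rho_t(1+|\log(V_s/V_t)|)$ for all $s,t\ge t_0$.*

**Proof.** The process $m$ has the law of $W\circ V$, where $W$ is a Wiener process. By scaling, $\rho_t-1$ is stochastically dominated by the finite variable $\sup_{u>0}|W_u|u^{-1/2}(1+|\log u|)^{-1}$. The first bound follows from (LIL) and $\log(2+\ell_s)\le\log(2+\ell_t)+|\ell_s-\ell_t|$. The second follows from $1+|x+y|\le(1+|x|)(1+|y|)$. □

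Now let $a$ be complex. The transition function of the homogeneous part of (1) is
$$\psi_a(s,t)=(V_s/V_t)^a\prod_{s<r\le t}(1-ah_r)(1-h_r)^{-a},$$
and we write $\psi_a(t)=\psi_a(t_0,t)$. Each factor of the product is $1+O(h_r^2)$, locally uniformly in $a$, and does not vanish if $\operatorname{Re}a\le1$. Hence, locally uniformly in $a$,
$$|\psi_a(s,t)|\le K(V_s/V_t)^{\operatorname{Re}a},\qquad\text{and}\qquad |\psi_a(s,t)|\ge c(V_s/V_t)^{\operatorname{Re}a}\ \text{ if }\operatorname{Re}a\le1 .\tag{5}$$
Also $V_t^a\psi_a(t)$ converges to a limit $\kappa(a)$, which is positive for $0\le a\le1$.

Since $d\bar m=V^{-1}(dm-\bar m_-dV)$, the process $D^a=Z^a-a\bar m$ has finite variation and solves
$$dD^a=V^{-1}\{-aD^a_-+a(1-a)\bar m_-\}\,dV .$$
Therefore
$$Z^a_t=a\bar m_t+\psi_a(t)(z-a\bar m_{t_0})+a(1-a)\int\psi_a(s,t)\,\bar m_{s-}V_s^{-1}dV_s ,\tag{6}$$
$$M_t(a)=a\int\bar m_{s-}dm_s+D^a_tm_t-D^a_{t_0}m_{t_0}-\int m_s\,dD^a_s .\tag{7}$$
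These formulas define versions of $Z^a_t$, $C_t(a)$ and $M_t(a)$ which are entire in $a$. We always use these versions.

For $\operatorname{Re}a<\frac12$ we set
$$\chi(a)=z-a\bar m_{t_0}+a(1-a)\int_{t_0}^\infty\psi_a(s)^{-1}\bar m_{s-}V_s^{-1}dV_s,\qquad R^a_t=Z^a_t-\psi_a(t)\chi(a).$$
For $\operatorname{Re}a>\frac12$ we set $R^a=Z^a$.

**Lemma 2.** *The following properties hold outside a single null set.*

(i) *The function $\chi$ is holomorphic on $\{\operatorname{Re}a<\frac12\}$. On each compact subset of $\{\operatorname{Re}a\ne\frac12\}$,*
$$|R^a_t|+|\partial_aR^a_t|\le K\rho_tV_t^{-1/2},\qquad t\ge t_0 .\tag{8}$$

(ii) *For every real $a>0$, $a\ne\frac12$, we have $\limsup_{t\to+\infty}[V_t/(2\log\log V_t)]^{1/2}|R^a_t|=g(a)^{1/2}$.*

**Proof.** For every $\varepsilon>0$,
$$|\bar m_{s-}|\le K\rho_tV_s^{-1/2}\max(V_s/V_t,V_t/V_s)^\varepsilon .$$
Take $\varepsilon$ smaller than the distance from the compact set to the line $\operatorname{Re}a=\frac12$. To the right of this line, (4), (5) and (6) give the bound on $R^a_t$. To the left, the integral defining $\chi$ converges absolutely and locally uniformly, and
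$$R^a_t=a\bar m_t-a(1-a)\int_t^\infty\psi_a(t,s)^{-1}\bar m_{s-}V_s^{-1}dV_s .$$
So (4) and (5) give the same bound. Cauchy's formula gives the bound on the derivative. This proves (i).

By (8) and Lemma 1, the upper limit in (ii) is a locally Lipschitz function of $a$. It is thus enough to treat a fixed rational $a$. For $a>\frac12$ the assertion is part of (3).

For $a<\frac12$, equation (1) gives $Z^a_t/\psi_a(t)=z+a\int(\psi_a(s)V_s)^{-1}dm_s$. The left side tends to $\chi(a)$ by (8). Thus, a.s.,
$$\chi(a)=z+aN_{t_0},\qquad R^a_t=-a\psi_a(t)N_t,\qquad\text{where } N_t=\int_t^\infty\frac{dm_s}{\psi_a(s)V_s}.\tag{9}$$
By (4), the variance $r_t$ of $N_t$ is equivalent to $\kappa(a)^{-2}V_t^{2a-1}/(1-2a)$. For $s\le t$, the covariance of $N_s/r_s$ and $N_t/r_t$ is $1/r_s$. So $N/r$ has independent Gaussian increments, and $r_{t-}/r_t\to1$. Applying (LIL) to $N/r-N_{t_0}/r_{t_0}$ and using $a^2\psi_a(t)^2r_t\sim g(a)/V_t$, we obtain (ii). □

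We call $\mathscr E=\{a\in\,]0,\frac12[\,:\chi(a)=0\}$ the set of *exceptional gains*.

**Lemma 3.** *Almost surely, $\mathscr E$ is an infinite sequence $e_1<e_2<\cdots$ tending to $\frac12$, and each $e_k$ is a simple zero of $\chi$. The densities of the variables $\chi(a)$ are uniformly bounded on compact subsets of $]0,\frac12[$; in particular a fixed gain is a.s. not exceptional. Every open subinterval of $]0,\frac12[$ meets $\mathscr E$ with positive probability.*

**Proof.** By (9), $\chi-z$ is a centred Gaussian process independent of $z$, with variance
$$v(a)^2=a^2\int_{t_0}^\infty(\psi_a(s)V_s)^{-2}dV_s .$$
This gives the bound on the densities. Bulinskaya's lemma states that a $C^1$ process on a compact interval, with uniformly bounded one-dimensional densities, a.s. has no multiple zero (see Azaïs and Wschebor, 2009, Chap. 1). So the zeros are simple. As $\chi(0)=z\neq0$, they can accumulate only at $\frac12$.

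If $a\ne a'$, the ratio $\psi_a/\psi_{a'}$ tends to $0$ or $+\infty$. So $(\chi(a),\chi(a'))$ is nondegenerate given $z$, and its coordinates have opposite signs with positive probability. This proves the last assertion.

Let $a_k\uparrow\frac12$. By (4) and (5), $v(a_k)\to+\infty$. For fixed $t$, the difference between $\chi(a_k)$ and $a_k\int_t^\infty(\psi_{a_k}V)^{-1}dm$ is $Z_t^{a_k}/\psi_{a_k}(t)$, which is bounded in $k$. Therefore $\limsup_k\chi(a_k)/v(a_k)$ is a tail variable of the increments of $m$, and it is a.s. constant. By Fatou's lemma it is at least $1$ with positive probability, hence a.s. In the same way the lower limit is at most $-1$. So $\chi$ changes sign infinitely often. □

Next we compare two gains along the same path. Let $Y^a=m-\int Z^a_-dV$, so that $dZ^a=aV^{-1}dY^a$, and let $[\,\cdot\,]$ denote the quadratic variation.

**Lemma 4.** *Almost surely, for all $t\geq t_0$ and $a,a'>0$, with $U=Z^a/a-Z^{a'}/a'$ and $H=Z^a-Z^{a'}$,*
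$$(a'-a)\Big\{\frac{C_t(a)}{a^2}-\frac{C_t(a')}{a'^2}\Big\}=V_tU_t^2-U_{t_0}^2+(a+a'-1)\int U_-^2dV-\int hH_-^2dV,\tag{10}$$
$$2aM_t(a)=V_t(Z^a_t)^2-z^2+(2a-1)C_t(a)-a^2\int V^{-1}d[Y^a],\tag{11}$$
$$(a'-a)\{Q_t(a)-Q_t(a')\}=V_tH_t^2+(a+a'-1)\int H_-^2dV-\int V^{-1}d[aY^a-a'Y^{a'}].\tag{12}$$

**Proof.** By continuity it suffices to take fixed gains. For a semimartingale $S$,
$$d(VS^2)=S_-^2dV+2VS_-dS+V\,d[S].$$
The choice $S=Z^a$ gives (11).

For $S=U$ we have $dU=-H_-V^{-1}dV$. Writing $u=Z^a/a$ and $u'=Z^{a'}/a'$, we get (10) from
$$U^2-2UH=(a'-a)(u^2-u'^2)+(1-a-a')U^2 .$$

For $S=H$ we have
$$V\,dH=a\,dY^a-a'dY^{a'}=\tfrac12(a-a')(dY^a+dY^{a'})-\tfrac12(a+a')H_-dV .$$
Also $dQ(a)-dQ(a')=-H_-(dY^a+dY^{a'})$ and $H_{t_0}=0$. This gives (12). □

For $\lambda\in\{0,1\}$ let $J^\lambda_t=C_t-2\lambda M_t$, so that $J^0=C$ and $J^1=Q$. For $0<a<\frac12$ put
$$g_\lambda(a)=g(a)+2\lambda a,\qquad x_t(a)=V_t^{1/2}\psi_a(t)\chi(a).$$

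**Proposition 1.** *Let $\lambda\in\{0,1\}$. Almost surely, as $t\to+\infty$:*

(i) *$J^\lambda_t(a)/\ell_t\to g(a)$ uniformly on compact subsets of $]\frac12,+\infty[$.*

(ii) *Uniformly on compact subsets of $]0,\frac12[$,*
$$J^\lambda_t(a)=(1+o(1))\Big\{g_\lambda(a)\ell_t+\frac{x_t(a)^2}{1-2a}\Big\}.$$

(iii) *Eventually $J^\lambda_t(a)\ge\frac32\ell_t$ for all $a$ with $|a-\frac12|\le\frac1{50}$.*

(iv) *For some random $\eta>0$, $\inf_{0\le a\le\eta}J^\lambda_t(a)/\ell_t\to+\infty$.*

**Proof.** We begin with the jump terms of Lemma 4. The estimates that follow are uniform on compact subsets of $]0,+\infty[$.

Let $L_t=\int V^{-1}d[m]$. The difference $L_t-\int V^{-1}dV$ is a martingale with variance at most $2\sum_{s>t_0} h_s^2$, so $L_t\sim\ell_t$. Since $h_s\to0$,
$$\int h(Z^a_-)^2dV=o(\ell_t+C_t(a)).$$
Moreover
$$\int V^{-1}d[Y^a]=L_t-2\sum h_sZ^a_{s-}\Delta m_s+\int h(Z^a_-)^2dV,$$
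and by the Cauchy–Schwarz inequality the square of the sum is at most $L_t\int h(Z^a_-)^2dV$. So (10) and (11) become
$$(a'-a)\Big\{\frac{C_t(a)}{a^2}-\frac{C_t(a')}{a'^2}\Big\}=V_tU_t^2+(a+a'-1)\int U_-^2dV+o(\ell_t+C_t(a)+C_t(a')),\tag{13}$$
$$2aM_t(a)=V_t(Z^a_t)^2+(2a-1)C_t(a)-a^2\ell_t+o(\ell_t+C_t(a)).\tag{14}$$

*Proof of* (i). Let $\frac12<b<b'$ be rational and let $I\subset\,]b,b'[$ be compact. Apply (13) to the pairs $(b,a)$ and $(a,b')$, drop the nonnegative terms on the right, and use (3) at $b$ and $b'$. Uniformly on $I$ we find
$$(2b'-1)^{-1}-o(1)\le C_t(a)/(a^2\ell_t)\le(2b-1)^{-1}+o(1).$$
Covering a compact set with short intervals gives (i) for $\lambda=0$. Then (8) and (14) give $M_t(a)=o(\ell_t)$, and the case $\lambda=1$ follows.

*Proof of* (ii). Take $a'=1-a$, for which the integral in (13) has coefficient zero. By (i), $C_t(a')/a'^2\sim\ell_t/(1-2a)$. By (8) and Lemma 1, both $a^2V_tU_t^2$ and $V_t(Z^a_t)^2$ are equal to $x_t(a)^2+o(x_t(a)^2+\ell_t)$. Hence
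$$(1-2a)C_t(a)=(1+o(1))\{a^2\ell_t+x_t(a)^2\}.$$
Substitution in (14) gives $M_t(a)=-a\ell_t+o(x_t(a)^2+\ell_t)$, and (ii) follows.

*Proof of* (iii). Let $\eta=\frac1{50}$, $|a-\frac12|\le\eta$ and $a'=\frac12+2\eta$. Then $\eta\le a'-a\le3\eta$ and $a+a'\ge1$. From (13) we first get
$$C_t(a)\ge(1-o(1))a^2\ell_t/(4\eta),$$
which eventually exceeds $2.8\,\ell_t$. We then get $a^2V_tU_t^2\le(3\eta+o(1))C_t(a)$. Since $V_t(Z_t^{a'})^2=O(\log\ell_t)$, it follows that $V_t(Z^a_t)^2\le(6\eta+o(1))C_t(a)$. Now (14) gives
$$2aM_t(a)\le(8\eta+o(1))C_t(a).$$
Thus $J^\lambda_t(a)\ge(\frac23-o(1))C_t(a)$, which proves (iii).

*Proof of* (iv). Choose $\eta<\frac15$ such that $\chi$ has no zero on $[0,\eta]$. By (5) and (8), $|Z^a_s|\ge cV_s^{-\eta}$ on this interval for large $s$. So $C_t(a)\ge cV_t^{3/5}$ for large $t$.

On the other hand $D^a$ is bounded and $|dD^a|\le KV^{-1}dV$, uniformly on $[0,\eta]$. The martingale $\int\bar m_-dm$ has bracket $O(\ell_t\log\ell_t)$, so it is $O(\ell_t\log\ell_t)$ by the strong law. Thus (7) gives $M_t(a)=O(\rho_tV_t^{1/2})$, and (iv) follows. □

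To locate the tuned estimate we need a finer expansion of $Q_t$. From now on $H^a=Z^a-Z^{1-a}$.

**Proposition 2.** *Almost surely, for every compact interval $I\subset\,]0,\frac12[$ and uniformly on $I$,*
$$Q_t(a)=\frac{V_t(H^a_t)^2}{1-2a}+F_t(a)+o(x_t(a)^2+\rho_t^2),$$
*where the functions $F_t$ are smooth and $\sup_I|F_t'|=O(\ell_t^2)$.*

**Proof.** Put
$$G^a=aR^a-(1-a)R^{1-a},\qquad S^a=(2a-1)m-\int G^a_-dV,$$
$$F_t(a)=Q_t(1-a)-(1-2a)^{-1}\int V^{-1}d[S^a].$$
With the brackets taken bilinearly, $F_t$ is holomorphic near $I$ and (11) extends to complex gains. By (4), (8), (11) and $L_t\sim\ell_t$, we have $F_t=O(\ell_t\log\ell_t)$ on a complex neighbourhood of $I$. Cauchy's formula gives the bound on $F'_t$.

We have $aY^a-(1-a)Y^{1-a}=S^a-a\chi(a)\int\psi_a(s-)dV_s$. So, by (12) with $a'=1-a$, it remains to estimate
$$A_1=\chi(a)^2\sum h_s\psi_a(s-)^2\Delta V_s,\qquad A_2=\chi(a)\sum h_s\psi_a(s-)\Delta S^a_s .$$
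Choose $p>0$ with $\frac12-a\ge2p$ on $I$, and write $q_s=(V_s/V_t)^p$ for $s\le t$. By (5), (8) and Lemma 1,
$$|\chi(a)\psi_a(s-)|\le K|x_t(a)|\,q_s^2V_s^{-1/2},\qquad |\Delta S^a_s|\le|\Delta m_s|+K\rho_tq_s^{-1}V_s^{-1/2}\Delta V_s .$$
Therefore $A_1\le Kx_t(a)^2\sum h_s^2q_s^4$ and
$$|A_2|\le K|x_t(a)|\Big\{\Big(\sum h_sq_s^2\Big)^{1/2}\Big(\sum q_s^2h_s(\Delta m_s)^2/V_s\Big)^{1/2}+\rho_t\sum h_s^2q_s\Big\}.$$
The sum $\sum h_sq_s^2$ is bounded, by (4). The series $\sum_{s>t_0}h_s(\Delta m_s)^2/V_s$ has mean $\sum_{s>t_0}h_s^2$, so it converges a.s. As $q_s\le1$ and $q_s\to0$ for fixed $s$, the three other sums tend to zero by dominated convergence. Hence $A_1$ and $A_2$ are $o(x_t(a)^2+\rho_t^2)$. □

## 3. Main results

The assumptions of Section 1 remain in force. We first describe all noncritical gains simultaneously.

**Theorem 1.** *Almost surely, the exceptional gains form an infinite sequence increasing to $\frac12$, and the following holds for every $a>0$, $a\neq\frac12$.*

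(i) *If $a>\frac12$ or $a\in\mathscr E$, then*
$$\limsup_{t\to+\infty}\Big[\frac{V_t}{2\log\log V_t}\Big]^{1/2}|\theta^a_t-\theta|=\frac{a}{|2a-1|^{1/2}},\qquad \lim_{t\to+\infty}\frac{C_t(a)}{\log V_t}=\frac{a^2}{|2a-1|}.$$

(ii) *If $a<\frac12$ and $a\notin\mathscr E$, then*
$$\lim_{t\to+\infty}V_t^a(\theta^a_t-\theta)=\kappa(a)\chi(a)\ne0,\qquad \lim_{t\to+\infty}V_t^{2a-1}C_t(a)=\frac{\kappa(a)^2\chi(a)^2}{1-2a}.$$

**Proof.** The first assertion is in Lemma 3. In case (i) we have $Z^a=R^a$, and $x_t(a)=0$ if $a\in\mathscr E$. So Lemma 2(ii) and Proposition 1(i), (ii) apply. In case (ii) we use $Z^a_t=\psi_a(t)\chi(a)+R^a_t$, together with (8) and Proposition 1(ii). □

Suppose now that $\theta_0$ is the least squares estimate $\bar Y_{t_0}/V_{t_0}$, that is $z=m_{t_0}$. For continuous $V$ the law of $\mathscr E$ is then explicit and does not depend on $V$.

Let $f(w)=\sum_{k\ge0}\xi_kw^k$, where the $\xi_k$ are independent standard Gaussian variables. The zeros of $f$ in $]-1,1[$ form a Pfaffian point process with intensity $[\pi(1-w^2)]^{-1}$ (Matsumoto and Shirai, 2013, Theorem 2.1).

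**Theorem 2.** *Let $V$ be continuous on $[t_0,+\infty[$ and let $z=m_{t_0}$.*

(i) *The process $(\chi(a),\,0\le a<\frac12)$ has the law of $f(a/(1-a))$. So the points $e_k/(1-e_k)$ are distributed as the positive zeros of $f$, and $\mathscr E$ has intensity $[\pi(1-2a)]^{-1}$.*

(ii) *For $0<a<\frac12$ and $w=a/(1-a)$,*
$$\frac{\arcsin w}{\pi}\le P(e_1<a)\le\frac{\arcsin w+\operatorname{artanh}w}{2\pi}.$$
*In particular $\frac16\le P(e_1<\frac13)<0.171$ and $\frac14\le P(e_1<\sqrt2-1)<0.266$.*

**Proof.** Here $\psi_a=V^{-a}$, so by (9) $\chi(a)=m_{t_0}+a\int_{t_0}^\infty V^{a-1}dm$. With $w=a/(1-a)$ and $w'=a'/(1-a')$,
$$E\chi(a)\chi(a')=1+\frac{aa'}{1-a-a'}=\frac{(1-a)(1-a')}{1-a-a'}=\frac1{1-ww'} .$$
This is the covariance of $f$. Since $dw/(1-w^2)=da/(1-2a)$, we obtain (i).

Let $\nu$ be the number of zeros of $f$ in $]0,w[$. Then $E\nu=\pi^{-1}\operatorname{artanh}w$. The zeros are simple, so $\nu$ is a.s. odd exactly when $f(0)f(w)<0$. These two variables have correlation $(1-w^2)^{1/2}$, so this event has probability $\pi^{-1}\arcsin w$. The bounds in (ii) follow from
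$$\mathbf 1\{\nu\text{ odd}\}\le\mathbf 1\{\nu\ge1\}\le\tfrac12(\nu+\mathbf 1\{\nu\text{ odd}\}).$$
The two particular cases are $w=\frac12$ and $w=2^{-1/2}$. □

We return to general $V$ and $z$, and turn to the choice of the gain. The function $g_\lambda$ increases from $0$ to $+\infty$ on $]0,\frac12[$. It takes the value one at $\tau_\lambda$, where
$$\tau_0=\sqrt2-1\quad\text{(cost)},\qquad \tau_1=\tfrac13\quad\text{(prediction)}.$$
We fix $\bar a>1$. Minimizers are chosen in any measurable way.

**Theorem 3.** *Let $\lambda\in\{0,1\}$.*

(i) *Let $\hat a_t$ minimize $J^\lambda_t$ over $[0,\bar a]$. Then, almost surely,*
$$\hat a_t\to a_\infty=\begin{cases}e_1&\text{if }e_1<\tau_\lambda,\\ 1&\text{otherwise,}\end{cases}\qquad\qquad \frac{J^\lambda_t(\hat a_t)}{\log V_t}\to\min\{1,g_\lambda(e_1)\}.$$
*Moreover $0<P(a_\infty=1)<1$.*

(ii) *Let $\hat a_t$ minimize $J_t^\lambda$ over the grid $\mathscr G_t=\delta_t\mathbb Z\cap[0,\bar a]$. Assume that $\delta_t>0$ is deterministic, $\delta_t\to0$ and $\log(1/\delta_t)/\log V_t\to\gamma\in[0,+\infty]$. Then $\hat a_t$ converges in probability. Its limit is the smallest exceptional gain $e$ with $\frac12-\gamma<e<\tau_\lambda$ if there is one, and $1$ otherwise. Consequently $\hat a_t\to1$ in probability if and only if*
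$$\gamma\le\tfrac32-\sqrt2\quad\text{for the cost},\qquad\qquad \gamma\le\tfrac16\quad\text{for the prediction criterion}.$$

**Proof.** Define a function $\Gamma$ on $[0,\bar a]$ by $\Gamma=g_\lambda$ on $\mathscr E$, $\Gamma(\frac12)=\frac32$, $\Gamma=g$ on $]\frac12,\bar a]$, and $\Gamma=+\infty$ elsewhere. Proposition 1 shows that, a.s., whenever $t_n\to+\infty$ and $a_n\to a$ in $[0,\bar a]$,
$$\liminf_nJ^\lambda_{t_n}(a_n)/\ell_{t_n}\ge\Gamma(a).\tag{15}$$
Since $\tau_\lambda\notin\mathscr E$ a.s., $\Gamma$ has its unique minimum at $a_\infty$. By Proposition 1 again, $J^\lambda_t(a_\infty)/\ell_t\to\Gamma(a_\infty)$. So (15) forces every cluster point of $\hat a_t$ to be $a_\infty$, and it also gives the limit of the minimum.

By Lemma 3, $P(e_1<\tau_\lambda)>0$. The process $\chi-z$ is continuous, centred Gaussian and independent of $z$. So its supremum norm on $[0,\tau_\lambda]$ is less than $|z|$ with positive probability, and on this event $a_\infty=1$. This proves (i).

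For (ii), let $0<b<b'<\frac12-\gamma$. The bound on the densities in Lemma 3, together with (5), gives
$$P\big(|x_t(a)|\le\ell_t\text{ for some }a\in\mathscr G_t\cap[b,b']\big)=O(\delta_t^{-1}\ell_tV_t^{b'-1/2})\to0 .$$
Any sequence of times tending to infinity therefore has a subsequence along which, a.s. and for all rational $b,b'$, these events occur only finitely often. Along it, by Proposition 1(ii), (15) holds for grid points with $\Gamma$ changed to $+\infty$ at the exceptional gains below $\frac12-\gamma$. Almost surely $\frac12-\gamma\notin\mathscr E$, and the modified function has its unique minimum at the announced limit.

It remains to see that this minimum is approached on the grid. If the announced limit is $1$, this follows from Proposition 1(i). If it is an exceptional gain $e>\frac12-\gamma$, let $a_t$ be the grid point nearest to $e$. Then
$$|x_t(a_t)|\le K\delta_tV_t^{1/2-e+\delta_t}\to0,$$
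so $J^\lambda_t(a_t)/\ell_t\to g_\lambda(e)$. As in (i), $\hat a_t$ converges a.s. along the subsequence. Hence it converges in probability.

By Lemma 3, the limit is a.s. equal to $1$ exactly when $\frac12-\gamma\ge\tau_\lambda$. □

Finally we study the estimate produced by the prediction criterion. When the selected gain tends to $e_1<\frac13$, the estimate follows the stable scheme with the reflected gain $1-e_1$.

**Theorem 4.** *Let $\hat a_t$ minimize $Q_t$ over $[0,\bar a]$. Put $a^*=1-e_1$ if $e_1<\frac13$, and $a^*=1$ otherwise. Then $V_t^{1/2}(\theta_t^{\hat a_t}-\theta_t^{a^*})\to0$ in probability, and*
$$\limsup_{t\to+\infty}\Big[\frac{V_t}{2\log\log V_t}\Big]^{1/2}|\theta^{\hat a_t}_t-\theta|=g(a^*)^{1/2}\quad a.s.,$$
$$V_t^{1/2}(\theta^{\hat a_t}_t-\theta)\xrightarrow{\mathscr L}g(a^*)^{1/2}\,\xi ,$$
*where $\xi$ is a standard Gaussian variable independent of $a^*$. On the event $\{e_1<\frac13\}$, which has positive probability, $1<g(a^*)<\frac43$.*

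**Proof.** We shall show that, a.s.,
$$V_t^{1/2}(Z_t^{\hat a_t}-Z_t^{a^*})=o(\rho_t).\tag{16}$$
If $a^*=1$, this follows from $\hat a_t\to1$ and the bound on the derivative in (8).

Let $e_1<\frac13$, so that $\hat a_t\to e_1$. The zero $e_1$ is simple. So there are a compact interval $I\subset\,]0,\frac12[$ with $e_1$ in its interior, and $p>0$, such that $x_t$ changes sign at $e_1$ and
$$|x_t(a)|\ge cV_t^p|a-e_1|,\qquad a\in I .$$
By (8), $V_t^{1/2}H^a_t=x_t(a)+O(\rho_t)$ uniformly on $I$. Hence, for large $t$, the function $a\mapsto H^a_t$ has a zero $b_t$ with
$$|b_t-e_1|=O(\rho_tV_t^{-p}),\qquad x_t(b_t)=O(\rho_t).$$

Since $Q_t(\hat a_t)\le Q_t(e_1)=O(\ell_t)$, Proposition 1(ii) gives $x_t(\hat a_t)^2=O(\ell_t)$. Thus $|\hat a_t-e_1|=O(\ell_t^{1/2}V_t^{-p})$, and in Proposition 2 we have $F_t(\hat a_t)-F_t(b_t)\to0$. The inequality $Q_t(\hat a_t)\le Q_t(b_t)$ now yields
$$V_t(H_t^{\hat a_t})^2=o\big(x_t(\hat a_t)^2+\rho_t^2\big)=o\big(V_t(H_t^{\hat a_t})^2+\rho_t^2\big).$$
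So $V_t^{1/2}(Z_t^{\hat a_t}-Z_t^{1-\hat a_t})=o(\rho_t)$. By (8) we may replace $1-\hat a_t$ with its limit $a^*$, and (16) is proved.

By Lemma 1, (16) gives the convergence in probability. It also gives the law of the iterated logarithm, because Theorem 1(i) holds at the random gain $a^*$.

For the limiting law, first fix $a>\frac12$ and $s\geq t_0$. The variable $Z^a_t-\psi_a(s,t)Z^a_s$ is independent of $\mathscr F_s$, and $V_t^{1/2}\psi_a(s,t)\to0$. So $V_t^{1/2}Z^a_t$ tends in law to $\mathrm N(0,g(a))$ conditionally on any non-null event of $\mathscr F_s$. By approximation the same is true for any non-null event of $\mathscr F_\infty$.

Let $a^*_k$ be $a^*$ rounded up to a multiple of $1/k$. It takes finitely many values in $]\frac23,1]$. Hence $V_t^{1/2}Z_t^{a^*_k}$ tends in law to $g(a^*_k)^{1/2}\xi$. By (8),
$$V_t^{1/2}|Z_t^{a^*_k}-Z_t^{a^*}|\le K\rho_t/k,$$
and $(K\rho_t)$ is tight. We conclude by letting $k\to+\infty$. The last assertion holds because $g$ decreases from $\frac43$ to $1$ on $[\frac23,1]$. □

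**Remark 1.** (a) For a fixed finite set of gains, a.s. none is exceptional. By Proposition 1(ii), the criteria are of logarithmic size only within a distance of order $V_t^{e-1/2}\ell_t^{1/2}$ of an exceptional gain $e$. This explains the thresholds in Theorem 3(ii).

(b) An exceptional gain is of no use on another path. If the limit $a_\infty=e_1$ is used in an independent run, Lemma 3 and Theorem 1(ii) show that the cost is a.s. of order $V_t^{1-2e_1}$. After tuning by prediction error, this exponent exceeds $\frac13$.

(c) Theorems 1, 3 and 4 apply to the recursive estimation of a Gaussian mean described in Section 1. There, choosing among about $n^\gamma$ equally spaced gains, $\gamma>0$, by their squared prediction errors is consistent for the gain of the sample mean exactly when $\gamma\le\frac16$. The numerical bounds of Theorem 2 are proved only for continuous $V$.

(d) In the setting of Theorem 2, the distribution function of $e_1$ is given by a gap probability of the Pfaffian process. It determines the laws of the limits in Theorems 3(i) and 4. Such gap probabilities are analysed by FitzGerald et al. (2022).
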